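# Linearizing Contextual Bandits with Unknown Latent Dynamics at the Optimal Polynomial-Time Rate

Claude

*Autonomous unpublished manuscript*

## A SETTING AND MAIN RESULTS

Sections A.1–A.3 set out a bandit problem driven by a hidden Markov model (HMM), together with three theorems on solving it efficiently. Nelson et al. [2022] turn this problem into a linear bandit whose features are posterior probabilities, and their analysis takes the HMM as given. We determine the cost of learning the HMM as well, assuming only that its emission matrix has full column rank.

A polynomial-time agent can achieve regret of order $\sqrt T$, up to logarithms, for **every** transition matrix. Under a standard hardness conjecture it cannot improve the exponent, even on instances where an agent with unlimited time has logarithmic regret. Section B gives the algorithms, and Sections C–E give the proofs.

### A.1 LATENT BANDIT MODEL

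A latent state $z_t\in[Z]$ follows a Markov chain with column-stochastic transition matrix $\Phi$ and an arbitrary initial law. It emits a context $x_t\in[X]$, $X\ge2$, with probability $O_{x_t,z_t}$. The agent sees $x_t$, selects $a_t\in[K]$, and receives a reward $r_t\in[0,1]$ whose mean, given everything so far, is $\mu(z_t,x_t,a_t)$. Actions and rewards do not affect later states or contexts.

Following Nelson et al. [2022], we compare with an oracle that knows the model and conditions on the contexts:

$$\mathcal R(T):=\mathbb E\sum_{t=1}^T\Big(\max_a\mathbb E[\mu(z_t,x_t,a)\mid x_{1:t}]-r_t\Big).\tag{A.1}$$

An instance has *gap* $\Delta$ if, almost surely, the maximizing action in every round beats all others by at least $\Delta$. We write $b_t$ for the law of $x_t$ given $x_{1:t-1}$.

**Assumption A.1** (Observability). *For some $\sigma>0$ and all $v\in\mathbb R^Z$, $\|Ov\|_1\ge\sigma\|v\|_1$.*

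Every $O$ of full column rank satisfies this with $\sigma=\sigma_{\min}(O)/\sqrt Z$, and the assumption implies $Z\le X$. The agent knows only $X,K,T,\sigma$, and sees a single trajectory. The matrix $\Phi$ may be singular, periodic or reducible.

### A.2 STATEMENT OF RESULTS

**Theorem 1.** *Under Assumption A.1, a randomized algorithm running in time $\mathrm{poly}(X,1/\sigma,T)$ computes predictions $\hat b_t$ from $x_{1:t-1}$ such that*

$$\mathbb E\sum_{t=1}^T\Big(\|\hat b_t-b_t\|_1+D_{KL}[b_t\|\hat b_t]\Big)\le\mathrm{poly}(X,1/\sigma,\log T)\,\sqrt T.$$

**Theorem 2.** *Under Assumption A.1, a randomized agent running in time $\mathrm{poly}(X,K,1/\sigma,T)$ has*

$$\mathcal R(T)\le\mathrm{poly}(X,1/\sigma,\log(KT))\,K\sqrt T.$$

The exponent in Theorem 2 is minimax optimal already for $Z=1$ [Auer et al., 2002]. That lower bound leaves room for faster rates in log loss, or on instances with a gap. We rule these out for efficient algorithms.

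A *$k$-XOR sample* for a secret $v\in\{\pm1\}^N$ consists of independent uniform indices $i_1,\dots,i_k\in[N]$ and the label $v_{i_1}\cdots v_{i_k}$, flipped with probability $1/4$.

**Assumption A.2** (Noisy XOR). *For every sufficiently large odd $k$, no randomized $\mathrm{poly}(N)$-time algorithm distinguishes, with advantage $1/2$ for all large $N$, between $N^{k/3}$ samples for a uniform secret and $N^{k/3}$ samples with uniform labels.*

The usual conjecture is stronger, allowing nearly $N^{k/2}$ samples; see Alekhnovich [2003] and Feldman et al. [2015].

**Theorem 3.** *Suppose Assumption A.2 holds, and let $C,\epsilon>0$. Even when $\sigma=1/3$, $K=3$ and $\Phi$ is known, no $\mathrm{poly}(X,T)$-time algorithm guarantees either of the following:*

1. *$\mathbb E\sum_tD_{KL}[b_t\|\hat b_t]\le X^CT^{1/2-\epsilon}$ on all instances;*
2. *$\mathcal R(T)\le(X/\Delta)^CT^{1/2-\epsilon}$ on all instances with gap $\Delta$.*

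*On the instances used in the proof, algorithms with unlimited time make both quantities $O(X^2\log T)$.*

The polynomial factors in Theorems 1 and 2 are large, and we have not optimized them.

### A.3 RELATION TO EARLIER WORK

The bound of Nelson et al. [2022] needs the true HMM and a positive mixing rate. Li and Stoltz [2026] learn the HMM and obtain $\tilde O(T^{7/8})$ regret for state-dependent rewards. For finite contexts they assume a full-rank positive $O$ and an invertible positive $\Phi$.

Spectral methods [Mossel and Roch, 2005, Hsu et al., 2012] depend on the conditioning of $\Phi$. Under observability alone, the algorithm of Golowich et al. [2022b], which also handles control, takes quasi-polynomial time and samples. Kakade et al. [2023], Liu and Moitra [2025] and Golowich et al. [2025] obtain efficient algorithms by querying the model on chosen histories.

From the last of these papers we take the idea of solving one program along a whole history, and of enlarging a spanning set whenever the program fails. Using functions of the past as instruments follows Hefny et al. [2015]. Our instruments are dual solutions averaged over simulated futures. The optimal rate comes from a recursive reweighting inspired by multilevel splitting [Glasserman et al., 1999].

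Parity and XOR problems have been embedded in HMMs before [Mossel and Roch, 2005, Sharan et al., 2018, Han et al., 2024]. Those constructions use distinct states with identical emissions, which Assumption A.1 excludes.

## B ALGORITHMS

Sections B.1–B.3 describe how to learn the law of a short window of contexts from approximate expectations. Sections B.4 and B.5 use this for prediction and action selection. With $C_0$ a large absolute integer constant, set

$$L=\lceil2\sigma^{-2}\log(XT^2)\rceil,\quad H=L+1,\quad \iota=\lceil\log_2(XHT)\rceil,$$

$$\tau=C_0H\iota,\quad\Lambda=14\tau\iota H^2,\quad\kappa=2HX^3\Lambda.$$

From now on $\tilde O$ hides powers of $\iota$. The precision $\delta\in[T^{-1/2},1/4]$ is a power of $1/2$. Let $k_\star\ge0$ be the least integer with $\Lambda^{k_\star+1}\ge1/\delta$, so that $\Lambda^{k_\star}\le1/\delta$ and $k_\star<\iota$.

### B.1 LINEAR CONSTRAINTS ON WINDOW PROBABILITIES

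Let $P=P_\nu$ be the law of the contexts when $z_1\sim\nu$. A *history* is a string $h=x_{1:t}$ with $0\le t<H$, and $h_s$ is its prefix of length $s$. Define

$$M_x=\Phi\,\mathrm{diag}(O_{x,\cdot}),\qquad\alpha(h)=M_{x_t}\cdots M_{x_1}\nu,\qquad(Gv)_{x,y}=(OM_xv)_y.$$

The array $U(h):=G\alpha(h)$ has entries $P(hxy)$. We identify $X\times X$ arrays with vectors in $\mathbb R^d$, $d=X^2$. Then $U(h_s)$ lies in an unknown subspace $\mathcal L_s$, where $\mathcal L_0=G(\mathbb R\nu)$ and $\mathcal L_s=G(\mathbb R^Z)$ for $s\ge1$.

Let $RY$ be the vector of row sums of $Y$, and let $S_xY$ be its row $x$. Since $RG=O$ and $S_xG=OM_x$, the arrays $Y_s=U(h_s)$ satisfy

$$\sum_{x,y}(Y_0)_{x,y}=1,\qquad RY_s=S_{x_s}Y_{s-1}\quad(1\le s\le t).\tag{B.1}$$

These constraints involve no unknown parameters.

### B.2 A FILTER WITH SEVERAL LEVELS

Fix matrices $\Sigma_s\succcurlyeq\delta^2I$, $0\le s<H$, which record the directions of $\mathcal L_s$ found so far. Write $\|Y\|_A^2=Y^\top AY$.

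We predict from the cheapest solution of Eq. (B.1), and reject histories whose cost is too high. A higher threshold makes rejections rarer but predictions worse. Balancing the two with a single threshold gives an error bound of order $\sqrt\delta$, and hence regret $T^{3/4}$. To reach order $\delta$, we relax the cost only at histories from which a rejection is likely.

Start with $\rho_0\equiv1$ and $\mathcal G_{-1}=\emptyset$. For *levels* $k=0,\dots,k_\star$, the following steps define accepted histories $\mathcal G_k$, rejected histories $\mathcal B_k$, and the conditionals of a distribution $Q$ on $[X]^H$. The first two steps treat histories in order of length.

*Accept or reject.* Suppose all strict prefixes of $h=x_{1:t}$ lie in $\mathcal G_k$, so that $Q(h_s)$ is defined for $s\le t$. Put $w_k=Q\rho_k$ and

$$V_k(h)^2:=\min_{Y\text{ satisfying (B.1)}}\ \sum_{s=0}^t\frac{\|Y_s\|^2_{\Sigma_s^{-1}}}{w_k(h_s)^2}.\tag{B.2}$$

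Place $h$ in $\mathcal G_k$ if $V_k(h)\le\kappa$, and in $\mathcal B_k$ otherwise.

*Predict.* If $h\in\mathcal G_k\setminus\mathcal G_{k-1}$, let $\hat u(h)=RY_t$ for the minimizer $Y$. Normalize the positive part of $\hat u(h)$ to a probability vector $u'$, taking $u'$ uniform if that part is zero. Define $Q(\cdot|h)$ by raising each entry of $(1-\delta)u'$ to the next strictly larger multiple of $\delta/X$, and adding the leftover mass to the first entry. Then $Q(x|h)\ge\delta/X$ and $\|Q(\cdot|h)-u'\|_1\le2\delta$.

*Reweight.* A *level-$k$ rollout* from $h$ appends symbols drawn from $Q$ for as long as the current history lies in $\mathcal G_k$ and has length below $H-1$. It *exits* if it ends outside $\mathcal G_k$. Let $q_k(h)$ be the exit probability, and let $\tilde q_k(h)$ be the exit frequency among $N_k(h)$ rollouts. Here, for every history $h$,

$$N_k(h)=\lceil\tau\iota\Lambda^{k+1}/\rho_k(h)\rceil,\qquad\rho_{k+1}(h)=\rho_k(h)+\Lambda^{k+1}\tilde q_k(h).\tag{B.3}$$

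Outside $\mathcal G_{k_\star}$, let $Q(\cdot|h)$ be uniform. Each $\mathcal G_k$ is closed under taking prefixes. Since the weights increase with $k$, we have $\mathcal G_{k-1}\subseteq\mathcal G_k$ and $q_k\le q_{k-1}$.

Each level has its own table of independent random numbers, and the $i$-th rollout from any history reads row $i$. Given the tables, all these objects are deterministic functions of $h$. They are evaluated only on demand.

### B.3 LEARNING FROM REJECTED HISTORIES

For $h'\in\mathcal B_k$ with minimizer $Y$, define

$$g_s(h')=\frac{\Sigma_s^{-1/2}Y_s}{w_k(h'_s)V_k(h')},\qquad\text{so that }\|g_s(h')\|_2\le1.$$

For $h\in\mathcal G_k\cup\mathcal B_k$ of length $s$, let $h'$ be the endpoint of a level-$k$ rollout from $h$, and define the *instrument*

$$f_k(h)=\frac{\Lambda^k}{\rho_k(h)}\,\mathbb E\big[g_s(h')\mathbf 1(h'\in\mathcal B_k)\big].\tag{B.4}$$

Set $f_k(h)=0$ for other histories. Let $\tilde f_k(h)$ be its Monte Carlo estimate from $8\tau\delta^{-4}$ rollouts, which read a separate table. Each coordinate is computed to precision $\delta/2$ and clipped to $[-2,2]$.

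Consider the $d\times d$ matrices

$$A_{k,s}=\sum_{|h|=s}U(h)\tilde f_k(h)^\top.\tag{B.5}$$

Their columns lie in $\mathcal L_s$. Each entry equals $\mathbb E_P\psi$ for a computable *query* $\psi:[X]^{H+1}\to[-2,2]$. An *oracle* answers each query with a multiple of $\delta$ in $[-2,2]$. It is *accurate for $P$* if every answer it gives is within $\delta$ of $\mathbb E_P\psi$.

**Window Learner**

1. Initialize $\Sigma_s=\delta^2I$ for all $s$.
2. Begin a *pass*: take fresh tables, and obtain estimates $\hat A_{k,s}$ of all the matrices (B.5) from the oracle.
3. If a column $a$ of some $\hat A_{k,s}$ has $\|a\|_{\Sigma_s^{-1}}>1$, take the first such column, set $\Sigma_s\leftarrow\Sigma_s+aa^\top$, and go to step 2.
4. Otherwise return $Q$.

### B.4 ONLINE PREDICTION

Let $J$ be the bound on the number of queries in Lemma C.1. At time $t$, put $n=t-2H$. Let $\delta$ be the smallest power of $1/2$ that is at least $C_1\sqrt{HJ\iota/n}$, with $C_1$ a large absolute constant.

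Run the Window Learner, answering each query by $n^{-1}\sum_{i\le n}\psi(x_{i:i+H})$ rounded to the nearest multiple of $\delta$. This uses only $x_{1:t-L-1}$. Call the result $Q_t$, and predict

$$\hat b_t=Q_t(\cdot\mid x_{t-L:t-1}).$$

If $n\le0$, if $C_1\sqrt{HJ\iota/n}>1/4$, or if an evaluation exceeds the time bound of Lemma C.3, use the uniform distribution instead.

### B.5 ACTION SELECTION

Play arbitrarily for $t\le L$. Afterwards, run one linear bandit for each symbol $x$ and each residue class of $t$ modulo $H$. These use the uncertainty-weighted regression of He et al. [2022].

Each copy keeps matrices $B^{(a)}$, initially $I$, and vectors $F^{(a)}$, initially zero. Before $x_t$ is seen, the active copy for $x$ proposes

$$a_t(x)=\arg\max_a\ \hat b_t^\top(B^{(a)})^{-1}F^{(a)}+\beta\|\hat b_t\|_{(B^{(a)})^{-1}},$$

with $\beta$ given in Eq. (D.3). The agent plays $a_t=a_t(x_t)$.

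Every active copy then updates its proposed action $a=a_t(x)$:

$$B^{(a)}\leftarrow B^{(a)}+\omega_t\hat b_t\hat b_t^\top,\qquad F^{(a)}\leftarrow F^{(a)}+\omega_t\hat b_t\,\mathbf 1(x_t=x)r_t.$$

Here $u_t=\|\hat b_t\|_{(B^{(a)})^{-1}}$ is computed before the update, and $\omega_t\le1$ is the largest power of $1/2$ with $\omega_tu_t\le T^{-1/2}$.

## C DERIVATION OF THEOREM 1

Our main task is to show that the error of the Window Learner is linear in $\delta$. The argument has the following steps:

- In Section C.1 we control the simulation error and the running time.
- In Section C.2 we show that exits are rare once the learner stops.
- In Section C.3 we show that accepted predictions are accurate.
- In Sections C.4 and C.5 we pass from windows to a single trajectory, without mixing.

### C.1 BOUNDS ON SIMULATION ERROR AND RUNNING TIME

**Lemma C.1.** *For any oracle, each $\Sigma_s$ is updated at most $m_\star=O(X^2\iota)$ times. The learner makes at most $J=\tilde O(H^2X^6)$ queries.*

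*Proof.* Each update at least doubles the determinant and adds at most $4d$ to the trace. After $m$ updates,

$$2^m\delta^{2d}\le\det\Sigma_s\le(\delta^2+4m)^d.$$

Thus $2^{m/d}\le1+4mT$, which gives $m=O(d\iota)$. There are at most $Hm_\star+1$ passes, each with at most $\iota Hd^2$ queries. □

**Lemma C.2.** *Fix a deterministic oracle. With probability at least $1-T^{-2}$, the following hold in every pass, for all histories $h$ and all $i\le k\le k_\star$:*

$$\tfrac12\Lambda^{k+1}q_k(h)\le\rho_{k+1}(h)\le(1+1/\iota)\rho_k(h)+2\Lambda^{k+1}q_k(h),\tag{C.1}$$

$$\|\tilde f_k(h)-f_k(h)\|_\infty\le\delta,\tag{C.2}$$

*and at most $2N_k(h)q_i(h)+\tau$ of the rollouts defining $\tilde q_k(h)$ leave $\mathcal G_i$.*

*Proof.* Condition on the earlier passes and the tables of lower levels. This fixes $\rho_k$, $\mathcal G_k$ and the conditionals of $Q$ on $\mathcal G_k$, so the rollouts from a given $h$ are i.i.d.

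A binomial variable $S$ satisfies $\mathbb Ee^{\pm S}\le\exp((e^{\pm1}-1)\mathbb ES)$. Hence, except with probability $2e^{-\tau}$,

$$\tfrac12\mathbb ES-\tau\le S\le2\mathbb ES+\tau.$$

This gives the last claim. It also gives Eq. (C.1), because $\Lambda^{k+1}\tau/N_k(h)\le\rho_k(h)/\iota$.

The coordinates averaged in $\tilde f_k$ are bounded by $\Lambda^k\le1/\delta$. By Hoeffding's inequality, each average is within $\delta/2$ of its mean except with probability $2e^{-\tau}$. Moreover $\|f_0\|_2\le1$, and Eq. (C.1) gives $\|f_k\|_2\le\Lambda^kq_{k-1}/\rho_k\le2$ for $k\ge1$. Clipping therefore cannot increase the error, and Eq. (C.2) follows.

There are $e^{O(H\iota)}$ events in all, so a union bound completes the proof when $C_0$ is large. □

We call the tables *good* when the conclusions of Lemma C.2 hold. The simulations are nested $k_\star$ deep, but they remain affordable because few rollouts reach the expensive levels.

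**Lemma C.3.** *With good tables, any query and any conditional $Q(\cdot|h)$ can be evaluated in time $\mathrm{poly}(X,H,T)$.*

*Proof.* A *level-$k$ call* on $h$ carries out the first two steps of Section B.2 for all prefixes of $h$ and all levels up to $k$. Let $c_k$ be its maximal cost.

The call solves at most $H\iota$ least-squares problems. Their data are rationals of polynomial length, because the conditionals of $Q$ are rounded. This costs at most $c=\mathrm{poly}(X,H,\iota)$. The call also needs $\tilde q_j(h')$ for $j<k$ and for at most $H$ prefixes $h'$.

At each of its at most $H$ histories, a level-$j$ rollout makes calls at levels $i=0,1,\dots,j$, stopping as soon as the history is accepted. It makes a level-$i$ call with $i\ge1$ only if it leaves $\mathcal G_{i-1}$. By Eq. (C.1), $q_{i-1}(h')\le2\rho_j(h')/\Lambda^i$. The number of rollouts from $h'$ that make such a call is therefore at most

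$$2N_j(h')q_{i-1}(h')+\tau\le7\tau\iota\Lambda^{j+1-i}.$$

For $i=0$, the right side bounds $N_j(h')$ itself. Consequently,

$$c_k\le c+7\tau\iota H^2\sum_{j<k}\sum_{i\le j}\Lambda^{j+1-i}c_i\le c+\sum_{i<k}\Lambda^{k+1-i}c_i.$$

Since $\Lambda\ge4$, induction gives $c_k\le c\Lambda^{3k}\le c\delta^{-3}$. Evaluating a query takes polynomially many calls. □

### C.2 BOUND ON THE EXIT PROBABILITY

**Lemma C.4.** *Suppose the tables are good and the oracle is accurate for $P$. In the final pass, $q_k(\emptyset)\le\Lambda^{-k-1}$ for all $k\le k_\star$. Moreover, for all $s<H$,*

$$\sum_{|h|=s}w_{k_\star}(h)\le W:=6\iota.\tag{C.3}$$

*Proof.* Let $h'\in\mathcal B_k$. In the inner product defining Eq. (B.2), the minimizer is orthogonal to every difference of feasible points. The true arrays $U(h'_s)$ are feasible, so

$$\kappa<V_k(h')=\sum_{s\le|h'|}\frac{\langle g_s(h'),\Sigma_s^{-1/2}U(h'_s)\rangle}{Q(h'_s)\rho_k(h'_s)}.$$

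Multiply by $\Lambda^kQ(h')$ and sum over $\mathcal B_k$. The ratio $Q(h')/Q(h'_s)$ is exactly the probability that a rollout from $h'_s$ ends at $h'$. Eq. (B.4) therefore gives

$$\kappa\Lambda^kq_k(\emptyset)\le\sum_{s<H}\mathrm{tr}\big(\Sigma_s^{-1/2}\bar A_{k,s}\big),\qquad\bar A_{k,s}:=\sum_{|h|=s}U(h)f_k(h)^\top.\tag{C.4}$$

By Eq. (C.2) and accuracy, each column of $\bar A_{k,s}$ is within Euclidean distance $(1+X)\delta$ of the matching column of $\hat A_{k,s}$. Since the learner stopped and $\Sigma_s\succcurlyeq\delta^2I$, its $\Sigma_s^{-1}$-norm is at most $2+X\le2X$. The right side of Eq. (C.4) is thus at most $2HX^3=\kappa/\Lambda$, which proves the first claim.

Now fix $s$ and let $W_k=\sum_{|h|=s}w_k(h)$. We have $\sum_{|h|=s}Q(h)q_k(h)=q_k(\emptyset)$, so Eq. (C.1) gives $W_{k+1}\le(1+1/\iota)W_k+2$. As $W_0=1$, it follows that $W_{k_\star}\le e(1+2k_\star)\le6\iota$. □

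Note that Eq. (C.4) does not require $Q$ to be close to $P$. This is why futures can be simulated from a model that is still wrong.

### C.3 BOUND ON THE WINDOW ERROR

**Lemma C.5.** *Under the conditions of Lemma C.4, the laws of $x_{1:H}$ satisfy*

$$\|Q-P\|_1\le\tilde O(H^6X^8/\sigma)\,\delta.$$

*Proof.* Write $\Sigma_s=\delta^2I+\sum_ja_ja_j^\top$. Each $a_j$ is within $\ell_1$ distance $d\delta$ of $\mathcal L_s$. For any $Y$, setting $y=\Sigma_s^{-1}Y$ gives

$$Y=\delta^2y+\sum_j(a_j^\top y)a_j,\qquad\|Y\|_{\Sigma_s^{-1}}^2=\delta^2\|y\|_2^2+\sum_j(a_j^\top y)^2.$$

So the $\ell_1$ distance from $Y$ to $\mathcal L_s$ is at most $(X+d\sqrt{m_\star})\,\delta\|Y\|_{\Sigma_s^{-1}}$.

Let $h=x_{1:t}\in\mathcal G_{k_\star}$, and let $Y$ be the minimizer that defines $\hat u(h)$. Since the weights increase with the level, we can write

$$Y_s=Gv_s+E_s,\qquad\|E_s\|_1\le\eta\,w_{k_\star}(h_s),\qquad\eta:=2X^2\sqrt{m_\star}\,\kappa\delta,$$

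with $v_0$ a multiple of $\nu$.

Put $\xi_0=v_0-\nu$ and $\xi_s=v_s-M_{x_s}v_{s-1}$. Eq. (B.1) gives $\|\xi_0\|_1\le\|E_0\|_1$ and $O\xi_s=S_{x_s}E_{s-1}-RE_s$. By Assumption A.1,

$$\|\xi_s\|_1\le\frac\eta\sigma\big(w_{k_\star}(h_s)+w_{k_\star}(h_{s-1})\big),\tag{C.5}$$

where the second term is absent for $s=0$. Unrolling the recursion,

$$\hat u(h)-O\alpha(h)=RE_t+O\sum_{s=0}^tM_{x_t}\cdots M_{x_{s+1}}\xi_s.$$

Although $\xi_s$ depends on all of $h$, the bound (C.5) depends only on $h_s$. The $\ell_1$ operator norm of $M_{x_t}\cdots M_{x_{s+1}}$ is at most the sum of its entries. Summed over $x_{s+1:t}$, these entries total $Z\le X$, because $\sum_xM_x=\Phi$. Using Eq. (C.3),

$$\sum_{h\in\mathcal G_{k_\star},\,|h|=t}\|\hat u(h)-O\alpha(h)\|_1\le\eta W+\frac{HX(1+X)\eta W}\sigma\le\frac{2HX^2\eta W}\sigma.\tag{C.6}$$

The vector $O\alpha(h)$ has entries $P(hx)$. Taking the positive part does not increase the error, and normalizing at most doubles it. Hence

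$$P(h)\|Q(\cdot|h)-P(\cdot|h)\|_1\le2\|\hat u(h)-O\alpha(h)\|_1+2\delta P(h).\tag{C.7}$$

Let $Q'$ use the conditionals of $Q$ on $\mathcal G_{k_\star}$ and those of $P$ elsewhere, chosen arbitrarily at null histories. Replacing conditionals one position at a time bounds $\|Q'-P\|_1$ by the sum of Eq. (C.7) over $\mathcal G_{k_\star}$. Also $\|Q-Q'\|_1\le2q_{k_\star}(\emptyset)\le2\delta$. Therefore

$$\|Q-P\|_1\le2(H+1)\delta+4H^2X^2\eta W/\sigma.$$

Substituting $\eta=\tilde O(H^4X^6)\delta$ proves the lemma. □

### C.4 OBSERVABILITY BOUND ON POSTERIOR CONTRACTION

Nelson et al. [2022] rely on the contraction caused by mixing [Boyen and Koller, 1998]. Golowich et al. [2022a] showed that observations alone also cause contraction. We give a short proof of the version we need. Write $\chi(\nu,\nu')=\sqrt{\chi^2(\nu\|\nu')}$.

**Lemma C.6.** *If $\nu\ll\nu'$ and $h\sim P_\nu$ has length $L$, then*

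$$\mathbb E\|P_\nu(\cdot|h)-P_{\nu'}(\cdot|h)\|_1\le(1-\sigma^2)^{L/2}\chi(\nu,\nu')\le\frac{\chi(\nu,\nu')}{XT^2}.$$

*Proof.* Suppose $\chi:=\chi(\nu,\nu')>0$. Let $g=(\nu/\nu'-1)/\chi$, which has mean $0$ and variance $1$ under $\nu'$. Let $\nu_x,\nu'_x$ be the posteriors after observing $x$. Bayes' rule gives

$$\sum_x(O\nu)_x\,\chi(\nu_x,\nu'_x)=\chi\sum_x(O\nu')_x\sqrt{\mathrm{Var}_{\nu'_x}g}=\chi\sum_x\sqrt{m_x^2-|\zeta_x|^2},$$

where, with entrywise products and $\mathrm i^2=-1$,

$$m=\tfrac12O\big(\nu'(1+g^2)\big),\qquad\zeta=\tfrac12O\big(\nu'(1+\mathrm ig)^2\big).$$

Assumption A.1 extends to complex $v$, by applying it to $\mathrm{Re}(e^{\mathrm i\theta}v)$ and averaging over $\theta$. Thus $\|\zeta\|_1\ge\sigma$, while $\|m\|_1=1$. By Cauchy–Schwarz, the last sum is at most $\sqrt{(1-\|\zeta\|_1)(1+\|\zeta\|_1)}\le\sqrt{1-\sigma^2}$.

Stochastic matrices do not increase $\chi$, and $\chi$ dominates the $\ell_1$ distance. Iterating $L$ times proves the claim. □

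### C.5 FINAL BOUND ON PREDICTION ERROR

For $t>L$, let $\mathcal F_t$ be generated by all the tables, everything before round $t-L$, and $z_{t-L}$. Writing $P_z$ for the law started from state $z$, define

$$\bar b_t=P_{z_{t-L}}(\cdot\mid x_{t-L:t-1}),\qquad e_t=\|\hat b_t-\bar b_t\|_1.$$

**Lemma C.7.** *We have $\mathbb E\|\bar b_t-b_t\|_1\le1/T$. There is also a bound $D=\mathrm{poly}(X,1/\sigma,\log T)\sqrt T$, depending only on $X,\sigma,T$, such that $\sum_{t>L}e_t\le D$ with probability at least $1-3/T$.*

*Proof.* Let $\nu'$ be the law of $z_{t-L}$ given $x_{1:t-L-1}$. Apply Lemma C.6 to the point mass at $z$ and average over $z\sim\nu'$. The resulting bound is $\sum_z\sqrt{\nu'(z)}/(XT^2)\le1/T$, which proves the first claim.

*Accuracy of the empirical oracle.* Fix $t$ with $n=t-2H\ge1$, and let $\bar\nu$ be the empirical law of $z_1,\dots,z_n$. For a fixed query $\psi$, the variables $\psi(x_{i:i+H})-\mathbb E_{P_{z_i}}\psi$ are bounded by $4$. They are martingale differences along each residue class modulo $H+1$. By Azuma's inequality,

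$$\Big|\frac1n\sum_{i\le n}\psi(x_{i:i+H})-\mathbb E_{P_{\bar\nu}}\psi\Big|\le4\sqrt{2(H+1)u/n}$$

except with probability $2(H+1)e^{-u}$.

We handle adaptivity by counting transcripts, as in Dwork et al. [2015]. Given the tables, each query is determined by the previous rounded answers, so only $e^{O(J\iota)}$ queries can arise. Take $u$ to be a large multiple of $J\iota$. For large $C_1$, the oracle is then accurate for $P_{\bar\nu}$ with probability at least $1-T^{-2}$.

Given the data, the oracle is deterministic, so Lemma C.2 applies. Lemma C.5 is a deterministic statement, so it applies to the random law $P_{\bar\nu}$. Thus, on an event $\mathcal E_t\in\mathcal F_t$ of probability at least $1-2T^{-2}$, no time limit is exceeded and

$$\|Q_t-P_{\bar\nu}\|_1\le\Gamma/\sqrt n,\qquad\Gamma=\tilde O(H^8X^{11}/\sigma).\tag{C.8}$$

Taking $\Gamma\ge8C_1\sqrt{HJ\iota}$ makes this bound trivial in the early rounds, where $Q_t$ is uniform.

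*Summation over visits.* Let $z=z_{t-L}$, and suppose $n_z:=n\bar\nu(z)\ge1$. On $\mathcal E_t$, the conditionals of $Q_t$ and $P_{\bar\nu}$ after $L$ symbols differ by at most $2\Gamma/\sqrt n$ in $\ell_1$, on average under $P_{\bar\nu}$. Since $P_z\le P_{\bar\nu}/\bar\nu(z)$, Lemma C.6 gives

$$\mathbb E[e_t|\mathcal F_t]\le2\Gamma\sqrt T/n_z+1/T.$$

If $t-L$ is the $j$-th visit to $z$, then $n_z\ge j-H-1$. For the first $H+1$ visits to each state we use $e_t\le2$. On $\bigcap_t\mathcal E_t$, it follows that

$$\sum_{t>L}\mathbb E[e_t|\mathcal F_t]\le2X(H+1)+2X\Gamma\sqrt T(1+\log T)+1.$$

Finally, $e_t$ is $\mathcal F_{t+H}$-measurable. Azuma's inequality along residue classes modulo $H$ shows that $\sum_te_t$ exceeds the left side by at most $O(\sqrt{HT\iota})$, except with probability $1/T$. □

*Proof of Theorem 1.* Lemmas C.1 and C.3 give the running time. Lemma C.7 gives $\mathbb E\sum_t\|\hat b_t-b_t\|_1\le D+2L+7$.

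Every entry of $\hat b_t$ is at least $1/(XT)$. For $b\in[0,1]$ and $\hat b\in[1/(XT),1]$,

$$b\log(b/\hat b)-b+\hat b\le(1+\log(XT))\,|b-\hat b|.$$

Summing over entries bounds the KL divergence. □

## D DERIVATION OF THEOREM 2

The latent posterior need not be identifiable when $\Phi$ is singular, so we linearize in the predictive law of the context instead. In Section D.1 we show that this gives a linear bandit with martingale noise and perturbed features. In Section D.2 we bound its regret.

### D.1 LINEARITY OF REWARDS IN THE PREDICTIVE LAW

By Assumption A.1 and the Hahn–Banach theorem, there are vectors $\theta_{x,a}\in\mathbb R^X$ with

$$\theta_{x,a}^\top Ov=\sum_zO_{x,z}\,\mu(z,x,a)\,v_z\quad\text{for all }v,\qquad\|\theta_{x,a}\|_\infty\le1/\sigma.$$

Given $x_{1:t-1}$, the expected reward of the oracle is $\sum_x\max_a\theta_{x,a}^\top b_t$.

Let $\mathcal H_t$ be generated by $\mathcal F_t$ and $x_{t-L:t-1}$. The active copies were last updated in round $t-L-1$, so $\hat b_t$ and all proposals $a_t(x)$ are $\mathcal H_t$-measurable. The law of $x_t$ given $\mathcal H_t$ is $\bar b_t$. Hence

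$$\mathbb E[\mathbf 1(x_t=x)r_t\mid\mathcal H_t]=\theta_{x,a_t(x)}^\top\bar b_t.\tag{D.1}$$

The response is $\mathcal H_{t+H}$-measurable, so each copy sees martingale noise. By the first part of Lemma C.7,

$$\mathcal R(T)\le L+\frac X\sigma+\mathbb E\sum_{t>L}\sum_x\Big(\max_a\theta_{x,a}^\top\bar b_t-\theta_{x,a_t(x)}^\top\bar b_t\Big).\tag{D.2}$$

The inner sum always lies in $[0,1]$.

### D.2 FINAL BOUND ON REGRET

We use Theorem 1 of Abbasi-Yadkori et al. [2011]. Let $\phi_s$ be predictable vectors, let $\varepsilon_s$ be conditionally $1$-sub-Gaussian, and put $B=I+\sum_s\phi_s\phi_s^\top$. With probability at least $1-\delta'$, at all times,

$$\Big\|\sum_s\phi_s\varepsilon_s\Big\|^2_{B^{-1}}\le\log\det B+2\log(1/\delta').$$

*Proof of Theorem 2.* Fix a copy and an action, and write $B=B^{(a)}$ and $\hat\theta=B^{-1}F^{(a)}$. The error $\|\hat\theta-\theta_{x,a}\|_B$ has three contributions.

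Regularization contributes at most $\sqrt X/\sigma$. The noise in Eq. (D.1) is controlled by the cited bound, with $\phi_s=\sqrt{\omega_s}\,\hat b_s$ and $\delta'=1/(XHKT)$. The difference between $\bar b_s$ and $\hat b_s$ contributes at most $\sum_s\omega_su_se_s/\sigma\le D/(\sigma\sqrt T)$.

With probability at least $1-4/T$, all these errors are therefore at most

$$\beta:=\Big\lceil\frac{\sqrt X}\sigma+\sqrt{X\log(1+T)+2\log(XHKT)}+\frac D{\sigma\sqrt T}\Big\rceil.\tag{D.3}$$

On this event, optimism bounds each summand of Eq. (D.2) by $2\beta u_t+2e_t/\sigma$.

The choice of $\omega_t$ gives $u_t\le T^{-1/2}+2\sqrt T\omega_tu_t^2$. An update multiplies $\det B^{(a)}$ by $1+\omega_tu_t^2\le2$, so $\sum_t\omega_tu_t^2\le2KX\log(1+T)$ within each copy. Summing over the $XH$ copies,

$$\mathcal R(T)\le L+4+\frac{X(1+2D)}\sigma+2XH\beta\sqrt T\,\big(1+4KX\log(1+T)\big).$$

Since $\beta=\mathrm{poly}(X,1/\sigma,\log(KT))$, the theorem follows. □

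## E DERIVATION OF THEOREM 3

We hide a rare regime that occurs about $\sqrt T$ times. Its effect on low-order moments is below the sampling noise, and its effect on high-order moments can be generated from XOR samples. In this section $k$ is the XOR arity, and $N\to\infty$ with $k$ fixed.

- In Section E.1 we define the instances.
- In Section E.2 we simulate them from XOR samples.
- In Section E.3 we turn a low-regret algorithm into a distinguisher.

### E.1 INSTANCES WITH A RARE REGIME

Fix an odd $k>16$ and a secret $v\in\{\pm1\}^N$, and set

$$\ell=\lfloor(k/8)\log_2N\rfloor,\qquad n=4^\ell,\qquad T=n\ell,\qquad p=2^{-\ell-1}/N.$$

The trajectory consists of $n$ independent blocks of $\ell$ rounds. Each block is *rare* with probability $p$. It carries $\ell+1$ pairs $(i_j,y_j)$ with independent uniform indices $i_j\in[N]$. In a rare block $y_j=v_{i_j}$, and otherwise the $y_j$ are independent uniform signs.

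Round $j$ of the block shows $(j,i_j,y_j)$, and round $\ell$ also shows $i_{\ell+1}$. The latent state consists of $j$, the type of the block, and, when $j=\ell$, the index $i_{\ell+1}$. This is an HMM with $X\le3N^2$ whose transition matrix does not depend on $v$.

The states come in pairs, and different pairs have disjoint emission supports. Within a pair, coefficients $(c_0,c_1)$ produce a vector of $\ell_1$ norm

$$\tfrac12|c_0|+\tfrac12|c_0+2c_1|\ge\tfrac13(|c_0|+|c_1|).$$

So Assumption A.1 holds with $\sigma=1/3$.

A block *matches* if $y_j=v_{i_j}$ for all $j\le\ell$. In round $\ell$, the posterior probability of a rare block is $\pi=p2^\ell/(1-p+p2^\ell)$ after a match, and zero otherwise. Put $\Delta=\pi/4$, which lies in $[1/(12N),1/(8N)]$.

The actions are $0,+1,-1$. Action $0$ always pays $\frac12+\Delta$. An action $a=\pm1$ pays $\mathbf 1(a=y_{\ell+1})$ in round $\ell$, and zero in the other rounds. In round $\ell$ of a matching block, the action $v_{i_{\ell+1}}$ has mean $\frac12+2\Delta$. In all other cases action $0$ is best. The instance has gap $\Delta$.

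### E.2 SIMULATION FROM XOR SAMPLES

**Lemma E.1.** *There is a $\mathrm{poly}(N)$-time map from $N^{k/3}$ samples to $n$ blocks with the following property. Up to $o(1)$ in total variation, it sends uniform labels to uniform blocks, and $k$-XOR samples for $v$ to the blocks of Section E.1.*

*Proof.* Say that a sample has *bias* $\gamma$ if its label is the true parity times an independent sign of mean $\gamma$. Concatenating two samples and multiplying their labels adds the arities and multiplies the biases.

We can also draw one sample, wait for another with the same first index, multiply the labels, and delete both first indices. This gives arity $2k-2$ and bias $1/4$, using $N+1$ samples on average.

As $k$ and $2k-2$ are coprime, these operations produce every arity $m\in[2k^2,\ell+1]$, with bias at least $2^{-m/(k-1)}\ge1/N$. Additional random flips make the bias exactly $1/N$.

To generate a block, choose $S\subseteq[\ell+1]$ uniformly. If $|S|<2k^2$, output a uniform block. Otherwise take a fresh sample of arity $|S|$ and place its indices at the positions in $S$. Choose $(y_j)_{j\in S}$ uniformly subject to their product being the label, and fill the other positions uniformly.

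This uses $O(n\ell N)=o(N^{k/3})$ samples on average, so the supply runs out with probability $o(1)$. Uniform labels give uniform blocks.

Let $\phi_S=\prod_{j\in S}y_jv_{i_j}$. Relative to the uniform law, a simulated block has density $1+p\sum_{|S|\ge2k^2}\phi_S$. A true block has density

$$1-p+p\prod_{j\le\ell+1}(1+y_jv_{i_j})=1+p\sum_{S\ne\emptyset}\phi_S\ \ge\ \tfrac12.$$

The functions $\phi_S$ are orthonormal, so the $\chi^2$ divergence of the simulated law from the true one is at most $2p^2(\ell+2)^{2k^2}$. Since $np^2=1/(4N^2)$, the KL divergence over $n$ blocks tends to zero. Pinsker's inequality completes the proof. □

### E.3 FINAL LOWER BOUND

*Proof of Theorem 3.* Put $I=2^\ell/(200N^2)$, which tends to infinity. On these instances, either proposed guarantee is

$$O\big(N^{3C-\epsilon k/4}\,2^\ell\sqrt\ell\big).$$

Choose $k$ large enough that Assumption A.2 applies and $\epsilon k/4>3C+2$. The guarantee is then $o(I)$. By Lemma E.1, it suffices to distinguish true blocks from uniform blocks.

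*Log loss.* Let $P_v$ and $P_0$ be the laws of the contexts in the two cases, and let $\hat P=\prod_t\hat b_t(x_t)$. The likelihood ratio of one block is

$$\lambda_v=1-p+\mathbf 1(\text{match})/(2N).$$

Keeping only the contribution of a match,

$$\mathbb E_0\sqrt{\lambda_v}=1-\tfrac12\mathbb E_0(\sqrt{\lambda_v}-1)^2\le1-\frac{2^{-\ell}}{200N^2}.$$

Markov's inequality gives $P_v(\log(P_v/P_0)\le I)\le e^{-I/2}$.

Under $P_v$, the variable $\log(P_v/\hat P)$ has mean $o(I)$, and its negative part has mean at most $1$. Therefore $\log(\hat P/P_0)\ge I/2$ with probability $1-o(1)$. Under $P_0$ this event has probability at most $e^{-I/2}$. The event is efficiently computable, which contradicts Assumption A.2.

*Bandit regret.* All rewards can be computed from the blocks. Run the agent, and let $\Psi=\sum_t(r_t-\frac12-\Delta)$.

For uniform blocks, each round with $a_t\ne0$ contributes an increment with conditional mean at most $-\Delta$ and range at most $1$. The other rounds contribute zero. Hoeffding's lemma gives $\mathbb Ee^{8\Delta\Psi}\le1$. So $\Psi\ge2^\ell\Delta/2$ has probability at most $\exp(-4\cdot2^\ell\Delta^2)=o(1)$.

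For true blocks, write $\Psi=\Delta n_{\rm match}-\Psi_1+\Psi_2$. The number of matches $n_{\rm match}$ is binomial, with mean in $[2^\ell,2^{\ell+1}]$. The accumulated suboptimality $\Psi_1\ge0$ has mean $\mathcal R(T)=o(2^\ell\Delta)$. The remainder $\Psi_2$ is a sum of martingale differences, and

$$\mathbb E\Psi_2^2\le\mathbb E\,\#\{t:a_t\ne0\}\le2^{\ell+1}+\mathcal R(T)/\Delta.$$

Since $2^\ell\Delta^2\to\infty$, the inequalities of Markov and Chebyshev give $\Psi\ge2^\ell\Delta/2$ with probability $1-o(1)$. This again contradicts Assumption A.2.

*Unlimited time.* The uniform mixture over the $2^N$ secrets has cumulative KL divergence at most $N\log2$.

For the bandit, let $v'\ne v$. A uniform block matches $v$ but not $v'$ with probability at least $2^{-\ell}/N$. Hence

$$\mathbb E_0\sqrt{\lambda_v\lambda_{v'}}\le1-\frac{2^{-\ell}}{48N^3}.$$

Play action $0$ for the first $\lceil48N^32^\ell(N+\log T)\rceil$ blocks, and then act optimally for the maximum-likelihood secret. By a union bound, that secret is wrong with probability at most $1/T$. The first phase loses only $\Delta$ per matching block. The regret is therefore $O(N^2(N+\log T))=O(X^2\log T)$. □

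Note that $T$ is a large fixed power of $X$ in these instances. This is the relevant regime: once $T$ is exponential in $X$, searching over all secrets takes time polynomial in $T$.
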